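# A sharp global rate and finite termination by extrapolation for the exact Predual Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the Predual Proximal Point Algorithm (PPPA) of Malgouyres and Zeng, which minimizes the $l^1$ norm of $x\ge 0$ under the constraint $\|Ax-b\|\le\tau$. As in their convergence theorem, the columns of $A$ positively generate $\mathbb R^N$, $\|b\|>\tau>0$, and the inner problems are solved exactly.

We prove that every iteration, from any point and for any proximal parameter $\alpha>0$, multiplies the distance to the predual solution by at most $2\alpha/\big(2\alpha+\kappa\min(\tau,\|b\|-\tau)\big)$. Here $\kappa$ is an explicit constant of the dictionary. For every dictionary in dimension $N\ge2$ and every sequence of parameters, the product of these factors is the exact worst case over starting points and data with $\|b\|\ge2\tau$.

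We also prove that, if the inverses of the parameters have a divergent sum, the approximations $Ax^m$ lie on a line through the optimal approximation after finitely many iterations. A scalar quadratic equation then gives the predual solution exactly, and one more iteration gives an exact solution of the model. Neither uniqueness nor strict complementarity is needed.

**AMS Classification:** 90C25, 65K05, 49N15, 52A40

**Keywords:** Basis Pursuit Denoising, proximal point algorithm, augmented Lagrangian, worst-case rate, finite termination

## 1 Introduction

### 1.1 Recollection on the model and on the PPPA

Let $A$ be an $N$-by-$P$ matrix, whose columns $A^i$ are called atoms. The Non Negative Basis Pursuit Denoising model seeks a sparse approximation of $b\in\mathbb R^N$ by solving

$$(D)\qquad \min\ \langle \mathbf 1,x\rangle\quad\text{under the constraints } x\in\mathbb R^P_+,\ \ \|Ax-b\|\le\tau .$$

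The signed model corresponds to a symmetric dictionary. Malgouyres and Zeng [12] approach (D) through its predual

$$(P)\qquad \min_{d\in\mathbb R^N}\ g(d)\overset{\rm def}{=}\tau\|d\|-\langle b,d\rangle+\chi_F(d),\qquad F\overset{\rm def}{=}\{d: A^\top d\le \mathbf 1\},$$

where $\chi_F$ is the indicator function of $F$. They apply the Proximal Point Algorithm (PPA) to (P) and compute each proximal point by duality. With

$$L_m(d,x)\overset{\rm def}{=}\alpha_m\|d-c^m\|^2+\tau\|d\|+\langle d,Ax-b\rangle-\langle\mathbf 1,x\rangle,\qquad f_m(x)\overset{\rm def}{=}\min_d L_m(d,x),$$

this gives the algorithm of Table 1.

> Choose $c^0\in\mathbb R^N$. For $m=0,1,\dots$
>
> 1. Pick $x^m\in\operatorname{argmax}_{x\in\mathbb R^P_+}f_m(x)$.
> 2. Set $c^{m+1}=\operatorname{argmin}_d L_m(d,x^m)$.

Table 1: The PPPA.

We write $c^*$ for the solution of (P) and $\mathcal S$ for the set of solutions of (D). All $x^*\in\mathcal S$ have the same image $p^*=Ax^*$.

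### 1.2 Existing convergence results

#### 1.2.1 The theorem of Malgouyres and Zeng

Theorem 1 of [12] states that, for bounded $(\alpha_m)$, we have $c^m\to c^*$, $Ax^m\to p^*$ and $\operatorname{dist}(x^m,\mathcal S)\to0$. If $(\alpha_m)$ is also nonincreasing, there are unspecified constants $t$ and $T$ such that, for $m\ge T$,

$$\|c^{m+1}-c^*\|\le \frac{t}{\sqrt{t^2+\alpha_m^{-2}}}\|c^m-c^*\|,\qquad \|Ax^m-p^*\|\le\Big(4\alpha_m+\frac{2\tau}{\|c^*\|}\Big)\|c^m-c^*\|.$$

Section 4 of [12] leaves open whether these rates can be improved, how fast $x^m$ approaches $\mathcal S$, and whether $x^m$ has a limit.

#### 1.2.2 Error bounds

The PPPA is an augmented Lagrangian method [17]. The linear rate of the PPA in [16] was extended to non-unique solutions in [11]. Cui, Sun and Toh [5] obtained rates for the Kuhn-Tucker residuals under dual quadratic growth. Primal rates for conic programs are given in [10], and an inexact proximal variant is applied to Basis Pursuit Denoising in [20].

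These rates involve an error bound or growth modulus of the instance. They do not determine its value for (D), nor its dependence on $b$.

#### 1.2.3 Explicit and exact rates

The exact worst case of the PPA over all convex functions is known, and it is sublinear [18]. Lai and Yin [8] give an explicit global linear rate for a different algorithm, applied to a strongly convex modification of Basis Pursuit with equality constraints. We know of no result giving the exact worst case of the PPPA for a prescribed dictionary.

#### 1.2.4 Identification and finite termination

When $\tau=0$, the problem is polyhedral and the method terminates [16, 19]. When $\tau>0$, general results give the identification of a face [3] or of active constraints, recently with nonasymptotic bounds and without strict complementarity [6]. The convergence which follows identification in [6] is linear. Poon and Liang [15] use the asymptotic shape of trajectories to accelerate first order methods by extrapolation.

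#### 1.2.5 Other methods

The homotopy method [14] is exact, but it solves linear systems on the current support. The secant method of Li, Sun and Yuan [9] solves a sequence of penalized problems and converges three-step quadratically for polyhedral gauges.

### 1.3 Sketch of the results

The paper rests on two observations.

- The map $d\mapsto d/\|d\|$ is not strongly monotone on $F$, but it is strongly monotone on the whole boundary of $F$. We compute the best constant. This gives a rate valid from the first iteration (Theorem 1), which is optimal for each dictionary when $N\ge2$ and the data range over $\|b\|\ge2\tau$ (Theorem 2).
- Near the solution, the direction of $Ax^m-p^*$ is controlled by a monotone quantity which takes finitely many values. If $\sum1/\alpha_m=\infty$, this direction therefore becomes exactly constant (Theorem 3). Two consecutive iterates then determine $p^*$ and $c^*$, with no linear system to solve (Corollary 1).

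The two questions of [12] about $x^m$ are answered for bounded parameters in point (3) of Theorem 1, the existence of a limit being proved for the warm-started inner solver. That point follows from the first two by known tools, along the lines suggested in [12].

### 1.4 Notation and hypotheses

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $M$ is the operator norm of $A$. Throughout, the atoms are nonzero and positively generate $\mathbb R^N$, $\|b\|>\tau>0$, and $\alpha_m>0$. Except in Section 3.3, Step 1 of Table 1 is solved exactly.

Let $h(d)=\max_i\langle A^i,d\rangle$. The set $F=\{h\le1\}$ is a polytope containing $0$ in its interior, with boundary $\partial F=\{h=1\}$. For $d\in F$, let

$$I(d)=\{i:\langle A^i,d\rangle=1\},\qquad K(d)=\operatorname{cone}\{A^i:i\in I(d)\}.$$

Thus $K(d)$ is the normal cone of $F$ at $d$. The constant of the dictionary is

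$$\kappa\overset{\rm def}{=}\min\left\{\frac1{\|A^i\|^2\|d\|^3}\ :\ d\in\partial F,\ i\in I(d)\right\}>0 .$$

We set

$$\mu=\kappa\min(\tau,\|b\|-\tau),\qquad \sigma_m=\frac1{2\alpha_m},\qquad q_m=\frac{2\alpha_m}{2\alpha_m+\mu}.$$

Finally, $p^m=Ax^m$, $e^m=c^m-c^*$, $\lambda^*=\tau/\|c^*\|$ and, when $c^{m+1}\ne0$, $\lambda_m=\tau/\|c^{m+1}\|$.

### 1.5 Organization of the paper

Section 2.1 collects the optimality conditions. The global rate is stated in Section 2.2, proved in Section 2.3 and shown to be optimal in Section 2.4. The alignment of the iterates is stated in Section 2.5 and proved in Section 2.6. Section 2.7 derives the extrapolation formula. Section 3 gives examples and variants, and Section 4 lists remaining questions.

## 2 Analysis of the algorithm

### 2.1 The optimality conditions

For $p\in\mathbb R^N$, let $X(p)=\operatorname{argmin}\{\langle\mathbf 1,x\rangle: x\ge0,\ Ax=p\}$. If $d\in F$ and $p\in K(d)$, then

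$$X(p)=\{x\ge0:\ Ax=p,\ \operatorname{supp}x\subset I(d)\}.\tag{1}$$

Indeed, every $x\ge0$ with $Ax=p$ satisfies $\langle\mathbf 1,x\rangle\ge\langle d,p\rangle$. Equality holds exactly when $\operatorname{supp}x\subset I(d)$, and such an $x$ exists.

The solution $c^*$ is unique and nonzero, and $\mathcal S$ is the set of Kuhn-Tucker vectors of (P) [12, Sections 2.1 and 2.3]. With $u^*=c^*/\|c^*\|$, this means

$$b=p^*+\tau u^*=p^*+\lambda^*c^*,\qquad p^*\in K(c^*),\qquad \mathcal S=X(p^*).\tag{2}$$

In particular $\|p^*\|\ge\|b\|-\tau>0$, so $c^*\in\partial F$. The value of (D) is $v^*=\langle p^*,c^*\rangle$.

Likewise, $c^{m+1}$ is the unique minimizer of $g+\alpha_m\|\cdot-c^m\|^2$, and the maximizers of $f_m$ are the Kuhn-Tucker vectors of this problem [12, Section 2.2]. One iteration is therefore characterized by $c^{m+1}\in F$ and

$$c^m-c^{m+1}=\sigma_m(\tau u^{m+1}+p^m-b),\qquad u^{m+1}\in\partial\|\cdot\|(c^{m+1}),\qquad p^m\in K(c^{m+1}).\tag{3}$$

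If $c^{m+1}=0$, then $p^m=0$. Otherwise (3) reads

$$(1+\sigma_m\lambda_m)\,c^{m+1}=c^m+\sigma_m(b-p^m).\tag{4}$$

In both cases $p^m$ does not depend on the choice made in Step 1. By (1), the set of maximizers of $f_m$ on $\mathbb R_+^P$ is $X(p^m)$.

### 2.2 The global rate

**Theorem 1** *For any positive sequence $(\alpha_m)$ and any $c^0\in\mathbb R^N$, the sequences of Table 1 satisfy the following, for every $m\ge0$.*

1. *We have*
$$\|c^{m+1}-c^*\|\le q_m\|c^m-c^*\|\qquad\text{and}\qquad \|c^{m+1}-c^*\|\le\frac{2\alpha_m}{\mu}\|c^{m+1}-c^m\|.$$
*If $x^m\neq0$, then $\mu$ can be replaced by $\tau\kappa$ in both inequalities.*

2. *We have*
$$\|Ax^m-p^*\|\le(2\alpha_m+2\lambda^*q_m)\|c^m-c^*\|.$$
*If $\sum1/\alpha_m=\infty$, then $c^m\to c^*$ and $Ax^m\to p^*$.*

3. *There is a constant $H$, depending only on $A$, such that the Hausdorff distance between $\operatorname{argmax}_{\mathbb R^P_+} f_m$ and $\mathcal S$ is at most $H\|Ax^m-p^*\|$. In particular,*
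$$\operatorname{dist}(x^m,\mathcal S)\le H(2\alpha_m+2\lambda^*q_m)\|c^m-c^*\|.$$
*Assume moreover that $\alpha_n\le\bar\alpha$ for all $n$, and that each $x^n$, $n\ge1$, is the limit of the projected gradient ascent on $f_n$ started at $x^{n-1}$, with a constant step in $(0,2\alpha_n/M^2)$. Then $(x^n)$ converges to a point $x^\infty\in\mathcal S$ and*
$$\|x^m-x^\infty\|\le 8H(\bar\alpha+\lambda^*)\Big(1+\frac{2\bar\alpha}\mu\Big)\|c^m-c^*\|.$$

The second inequality of point (1) is a stopping criterion, usable as soon as a lower bound on $\kappa$ is known.

### 2.3 Proof of Theorem 1

#### 2.3.1 An inequality on the boundary of $F$

**Lemma 1** *For all $c,d\in\partial F$,*

$$\Big\langle \frac c{\|c\|}-\frac d{\|d\|},\,c-d\Big\rangle\ge\kappa\|c-d\|^2 .$$

*Proof.* It is enough to prove the inequality with any $\kappa_0\in(0,\kappa)$ in place of $\kappa$.

Let $u$ be a unit vector and $a$ an atom with $\langle a,u\rangle=h(u)$. This atom is active at the boundary point $u/h(u)$, so

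$$h(u)^2\le\|a\|^2\le h(u)^3/\kappa.\tag{5}$$

Hence $h(u)\ge\kappa$. We can thus define a Lipschitz function $\theta$ on the unit sphere, with values in $(0,\pi/2)$, by $\cos^2\theta(u)=\kappa_0/h(u)$.

Let $\phi\in[0,\pi]$ be the angle between $c$ and $d$, and let $\theta_1=\theta(c/\|c\|)$, $\theta_2=\theta(d/\|d\|)$. We first show that

$$|\theta_1-\theta_2|\le\phi/2.\tag{6}$$

This is clear if $\phi\in\{0,\pi\}$. Otherwise, let $u(s)$, $0\le s\le\phi$, be the unit speed arc of a great circle joining the two directions, and let $\eta(s)=h(u(s))$. The function $\eta$ is Lipschitz.

Consider an interior point $s$ where $\eta$ is differentiable, and an atom $a$ with $\eta(s)=\langle a,u(s)\rangle$. The nonnegative function $\eta-\langle a,u(\cdot)\rangle$ vanishes at $s$, so $\eta'(s)=\langle a,u'(s)\rangle$. Since $u(s)$ and $u'(s)$ are orthonormal, (5) gives

$$\eta^2+\eta'^2\le\|a\|^2\le\eta^3/\kappa_0 .$$

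For $y=\kappa_0/\eta$, this reads $y'^2\le y(1-y)$. As $y=\cos^2\theta(u(s))$, we obtain $|\frac{d}{ds}\theta(u(s))|\le\frac12$ almost everywhere. This proves (6).

Now set $y_1=\kappa_0\|c\|=\cos^2\theta_1$ and $y_2=\kappa_0\|d\|=\cos^2\theta_2$. We have

$$\Big\langle \frac c{\|c\|}-\frac d{\|d\|},c-d\Big\rangle=(\|c\|+\|d\|)(1-\cos\phi)$$

and

$$\|c-d\|^2=(\|c\|-\|d\|)^2+2\|c\|\|d\|(1-\cos\phi).$$

The desired inequality is therefore equivalent to

$$(y_1+y_2-2y_1y_2)(1-\cos\phi)\ge(y_1-y_2)^2.\tag{7}$$

The first factor satisfies

$$y_1+y_2-2y_1y_2=\cos^2\theta_1\sin^2\theta_2+\sin^2\theta_1\cos^2\theta_2\ge\tfrac12\sin^2(\theta_1+\theta_2).$$

By (6), the second satisfies $1-\cos\phi=2\sin^2(\phi/2)\ge2\sin^2(\theta_1-\theta_2)$. Since $y_2-y_1=\sin(\theta_1+\theta_2)\sin(\theta_1-\theta_2)$, multiplying the two bounds gives (7). $\square$

#### 2.3.2 Proof of Theorem 1, point (1)

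We first bound $v^*$ from below. For $i\in I(c^*)$ we have $\|A^i\|\|c^*\|\ge1$, so the definition of $\kappa$ gives $\kappa\|c^*\|^2\|A^i\|\le1$. Taking $x^*\in\mathcal S$, we get

$$\mu\|c^*\|^2\le\kappa\|c^*\|^2\|p^*\|\le\sum_ix^*_i\,\kappa\|c^*\|^2\|A^i\|\le v^*.\tag{8}$$

Write $u=u^{m+1}$ and $c^{m+1}=t\bar d$, with $t=h(c^{m+1})\in[0,1]$ and $\bar d\in\partial F$. If $t=0$, the point $\bar d$ is arbitrary. By (2) and (3),

$$e^m-e^{m+1}=\sigma_m\big(\tau(u-u^*)+p^m-p^*\big).\tag{9}$$

We have $\langle p^m,e^{m+1}\rangle\ge0$ because $p^m\in K(c^{m+1})$. We also have $\langle p^*,c^{m+1}\rangle=\sum_ix_i^*\langle A^i,c^{m+1}\rangle\le tv^*$. Therefore

$$\sigma_m^{-1}\langle e^m-e^{m+1},e^{m+1}\rangle-\mu\|e^{m+1}\|^2\ge\Phi(t),$$

where $\Phi$ is the concave function

$$\Phi(s)=\tau\langle u-u^*,s\bar d-c^*\rangle+(1-s)v^*-\mu\|s\bar d-c^*\|^2 .$$

By $\|u\|\le1$ and (8),

$$\Phi(0)=\tau(\|c^*\|-\langle u,c^*\rangle)+v^*-\mu\|c^*\|^2\ge0 .$$

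If $t>0$, then $u=\bar d/\|\bar d\|$, and Lemma 1 with $\mu\le\tau\kappa$ gives $\Phi(1)\ge0$. In all cases $\Phi(t)\ge0$, so

$$\langle e^m-e^{m+1},e^{m+1}\rangle\ge\sigma_m\mu\|e^{m+1}\|^2.\tag{10}$$

As for strongly monotone operators [16], both inequalities of point (1) now follow from the Cauchy-Schwarz inequality.

If $x^m\ne0$, then $t=1$. Only $\Phi(1)\ge0$ is then needed, and it holds with $\tau\kappa$ in place of $\mu$.

#### 2.3.3 Proof of Theorem 1, point (2)

By (10), $\|e^m-e^{m+1}\|\le\|e^m\|$. Moreover, including when $c^{m+1}=0$,

$$\|u^{m+1}-u^*\|\le\Big\|u^{m+1}-\frac{c^{m+1}}{\|c^*\|}\Big\|+\frac{\|e^{m+1}\|}{\|c^*\|}\le\Big|1-\frac{\|c^{m+1}\|}{\|c^*\|}\Big|+\frac{\|e^{m+1}\|}{\|c^*\|}\le\frac{2\|e^{m+1}\|}{\|c^*\|}.$$

With $\xi^m=(c^m-c^{m+1})/\sigma_m$, equation (9) gives

$$\|p^m-p^*\|\le\|\xi^m\|+2\lambda^*\|e^{m+1}\|\le(2\alpha_m+2\lambda^*q_m)\|e^m\|.$$

Assume $\sum\sigma_m=\infty$. Then $\prod q_m=0$, so $c^m\to c^*$. It remains to see that $\xi^m\to0$, which is classical [1, 7]. Since $\xi^m\in\partial g(c^{m+1})$, the monotonicity of $\partial g$ gives $\|\xi^{m+1}\|^2\le\langle\xi^{m+1},\xi^m\rangle$, so $\|\xi^m\|$ is nonincreasing. Convexity gives $\sum_{m\ge1}\sigma_m\|\xi^m\|^2\le g(c^1)-g(c^*)$. Hence $\xi^m\to0$.

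#### 2.3.4 Proof of Theorem 1, point (3)

The solution set of a linear program is Lipschitz with respect to the right-hand side [13]. Precisely, there is $H$, depending only on $A$, such that

$$\operatorname{dist}(x,X(p'))\le H\|p-p'\|\qquad\text{for all }p,p'\in\mathbb R^N\text{ and }x\in X(p).$$

The two sets in the statement are $X(p^m)$ and $X(p^*)$, so the first assertion follows.

The gradient of $f_n$ is $M^2/\alpha_n$-Lipschitz [12, Theorem 2, whose proof holds on all of $\mathbb R^P$]. For the stated steps, the projected gradient iterates converge to a maximizer, and their distance to every maximizer is nonincreasing [4]. Let $z$ be the point of $X(p^{n+1})$ closest to $x^n$. Then $\|x^{n+1}-z\|\le\|x^n-z\|$, so

$$\|x^{n+1}-x^n\|\le2\|x^n-z\|\le2H\|p^{n+1}-p^n\|.$$

Using points (1) and (2), with $q_n\le2\bar\alpha/(2\bar\alpha+\mu)$, we obtain

$$\sum_{n\ge m}\|x^{n+1}-x^n\|\le4H\sum_{n\ge m}\|p^n-p^*\|\le8H(\bar\alpha+\lambda^*)\Big(1+\frac{2\bar\alpha}{\mu}\Big)\|e^m\|.$$

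The sequence $(x^n)$ therefore converges with the stated bound. Its limit lies in the closed set $\mathcal S$. $\square$

### 2.4 The rate is optimal for every dictionary

**Theorem 2** *Assume $N\ge2$, and fix $A$, $\tau$ and $\kappa'>\kappa$. There exist $b$ with $\|b\|\ge2\tau$, a point $c^0\ne c^*$ and $\gamma>0$ such that, for every positive sequence $(\alpha_m)$ and every $m\ge0$,*

$$\|c^{m+1}-c^*\|\ge\frac{2\alpha_m}{2\alpha_m+\tau\kappa'}\|c^m-c^*\|$$

*and*

$$M\operatorname{dist}(x^m,\mathcal S)\ge\|Ax^m-p^*\|\ge\gamma\|c^{m+1}-c^*\|.$$

*Consequently, for every positive sequence $(\alpha_n)$ and every $m\ge1$,*

$$\sup_{\|b\|\ge2\tau,\ c^0\ne c^*}\frac{\|c^m-c^*\|}{\|c^0-c^*\|}=\prod_{n=0}^{m-1}\frac{2\alpha_n}{2\alpha_n+\tau\kappa}.\tag{11}$$

*Proof.* Let $(d,i)$ attain the minimum defining $\kappa$. The cone $K(d)$ is generated by the atoms which define the facets of $F$ containing $d$. So $A^i$ is a nonnegative combination of these atoms. Taking the inner product with $d$ shows that the combination is convex. One of these atoms, say $a$, therefore has $\|a\|\ge\|A^i\|$, and it also attains the minimum.

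Let $\ell=1/\|a\|$. The facet defined by $a$ has dimension $N-1\ge1$. We can thus choose $z\ne\ell^2a$ in its relative interior, close enough to $d$ that $\ell^2/\|z\|^3<\kappa'$. Write $z=z(t^*)$, where

$$z(t)=\ell^2a+t\omega,\qquad \|\omega\|=1,\qquad \omega\perp a,\qquad t^*>0 .$$

Choose $t_0>t^*$ such that $z(t_0)$ is still in the facet, and set

$$b=3\tau\ell a+\tau\frac z{\|z\|},\qquad c^0=z(t_0).$$

Then $\|b\|\ge2\tau$, and the conditions (2) show that $c^*=z$ and $p^*=3\tau\ell a$.

Let $\nu(t)=\|z(t)\|=\sqrt{\ell^2+t^2}$ and $\varphi(t)=t/\nu(t)$. On $[t^*,t_0]$ we have $0<\varphi'=\ell^2/\nu^3<\kappa'$. Given $t_m\in(t^*,t_0]$, there is a unique $t_{m+1}\in(t^*,t_m)$ such that

$$t_m-t_{m+1}=\sigma_m\tau\big(\varphi(t_{m+1})-\varphi(t^*)\big).$$

Comparing the components along $a$ and $\omega$, we see that (3) is satisfied by

$$c^m=z(t_m),\qquad p^m=p^*+\tau\ell^2\Big(\frac1{\nu(t^*)}-\frac1{\nu(t_{m+1})}\Big)a .$$

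Here $p^m\in K(c^{m+1})$ because it is a positive multiple of $a$. These are therefore the iterates of the PPPA. The mean value theorem gives

$$t_m-t^*\le(1+\sigma_m\tau\kappa')(t_{m+1}-t^*),\qquad \|p^m-p^*\|\ge\frac{\tau\ell t^*}{\nu(t_0)^3}(t_{m+1}-t^*).$$

Since $\|p^m-p^*\|\le M\operatorname{dist}(x^m,\mathcal S)$, the lower bounds are proved. Letting $\kappa'\downarrow\kappa$ and using Theorem 1 gives (11). $\square$

The same $b$ and $c^0$ serve for all $m$, so the constant $\tau\kappa$ cannot be improved asymptotically either. The example also shows that $\sum1/\alpha_m=\infty$ is necessary for convergence on all data.

The term $\|b\|-\tau$ cannot be removed from $\mu$. Take $N=1$, $A=(1,-1)$, $\tau<b<2\tau$ and $c^0=-\sigma_0(b-\tau)$. Then $\kappa=1$, $c^*=1$ and $c^1=0$, and point (1) of Theorem 1 holds with equality.

### 2.5 The approximations become aligned

By Theorem 2, the PPPA does not terminate in general. We now show that its iterates nevertheless reveal the solution after finitely many steps.

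We call an index $m$ *exact* if $p^{m+1}=p^*$, or if $p^m\ne p^{m+1}$ and the line through these two points contains $p^*$. We denote by $k$ the number of indices $i\in I(c^*)$ such that $x_i=0$ for all $x\in\mathcal S$. Strict complementarity corresponds to $k=0$.

**Theorem 3** *There is $\varepsilon>0$, depending only on $(A,b,\tau)$, with the following properties. Assume $\sum1/\alpha_m=\infty$, let $c^0$ be arbitrary, and let $m_0\ge1$ be such that*

$$\|c^m-c^*\|<\varepsilon\quad\text{and}\quad\|p^{m-1}-p^*\|<\varepsilon\qquad\text{for all }m\ge m_0 .$$

1. *There exist $T\ge m_0$ and $w\in\mathbb R^N$ such that*
$$Ax^m=p^*+(\lambda^*-\lambda_m)\,w\qquad\text{for all }m\ge T,$$
*where either $w=0$ or $(\lambda_m)_{m\ge T}$ is strictly monotone. In particular, every $m\ge T$ is exact.*

2. *Some index in $[m_0-1,\ m_0+6\cdot2^k]$ is exact.*

3. *Given $A$ and $b$, the following holds for all but finitely many $\tau\in(0,\|b\|)$. One of the indices $m_0$ and $m_0+1$ is exact, and for every $m\ge m_0$,*
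$$x^m\in\operatorname{argmin}_{x\ge0}\ \tfrac12\|Ax-b\|^2+\lambda_m\langle\mathbf 1,x\rangle .$$

The index $m_0$ exists by Theorem 1. If $\alpha_m\le\bar\alpha$ for all $m$, points (1) and (2) of that theorem allow us to take

$$m_0=2+\left\lfloor\Big(1+\frac{2\bar\alpha}{\mu}\Big)\log^+\frac{\max(1,\,2\bar\alpha+2\lambda^*)\,\|c^0-c^*\|}{\varepsilon}\right\rfloor .$$

### 2.6 Proof of Theorem 3

#### 2.6.1 Identification of a face

This first step is the usual exposed face argument [3]. Let

$$G=\{d\in F:\ p^*\in K(d)\}=\{d\in F:\ \langle p^*,d\rangle=v^*\}.$$

Choose $\varepsilon<\|c^*\|$ such that $I(d)\subset I(c^*)$ whenever $d\in F$ and $\|d-c^*\|<\varepsilon$. We also take $\varepsilon$ smaller than the distance from $p^*$ to each of the finitely many closed cones $K(d)$ which do not contain it. Since $p^{m-1}\in K(c^m)$, we get

$$c^m\in G,\qquad c^m\neq0,\qquad I(c^m)\subset I(c^*)\qquad\text{for all }m\ge m_0.\tag{12}$$

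For $x\in\mathcal S$, the relation $c^m\in G$ reads $\sum_ix_i(1-\langle A^i,c^m\rangle)=0$. Hence $\operatorname{supp}x\subset I(c^m)$. It follows that $I(c^m)$ takes at most $2^k$ values for $m\ge m_0$.

From now on, $m\ge m_0$ and $\delta_m=\lambda^*-\lambda_m$. The number $\delta_m$ has the sign of $\|c^{m+1}\|-\|c^*\|$.

#### 2.6.2 Two lemmas

The first lemma locates $\lambda_m$ by trying another value in (4).

**Lemma 2** *Let $\lambda>0$ and $d,p\in\mathbb R^N$ satisfy*

$$(1+\sigma_m\lambda)d=c^m+\sigma_m(b-p),\qquad\langle p-p^m,d-c^{m+1}\rangle\ge0 .$$

*Then $\lambda-\lambda_m$ and $\lambda\|d\|-\tau$ are both positive, both negative or both zero. In the last case, $d=c^{m+1}$ and $p=p^m$.*

The second hypothesis holds whenever $d\in F$ and $p\in K(d)$.

*Proof.* Write $c=c^{m+1}$. Subtracting (4), taking the inner product with $d-c$ and using the Cauchy-Schwarz inequality, we obtain

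$$-\sigma_m^{-1}\|d-c\|^2\ge\langle\lambda d-\lambda_mc,\,d-c\rangle\ge(\lambda\|d\|-\tau)(\|d\|-\|c\|).$$

If $d\ne c$, then $\|d\|$ lies strictly between $\tau/\lambda$ and $\|c\|=\tau/\lambda_m$. The two numbers in the statement are then nonzero and have the same sign.

If $d=c$, then $\lambda\|d\|-\tau=(\lambda-\lambda_m)\|c\|$. When this vanishes, (4) gives $p=p^m$. $\square$

**Lemma 3** *Assume that $\delta_m\neq0$ and that $p^n=p^*+\delta_nw$ for $n=m$ and $n=m+1$, where $w$ is orthogonal to $e^m$, $e^{m+1}$ and $e^{m+2}$. If $\lambda_m\le\lambda_{m-1}$, then $\lambda_{m+1}<\lambda_m$.*

*Proof.* We apply Lemma 2 at iteration $m+1$, with $\lambda=\lambda_m$ and $p=p^m$. By (4), $b-p^m=\lambda_mc^{m+1}+(c^{m+1}-c^m)/\sigma_m$. The first hypothesis of Lemma 2 therefore holds for

$$d=c^{m+1}+\beta(c^{m+1}-c^m),\qquad \beta=\frac{\sigma_{m+1}}{\sigma_m(1+\sigma_{m+1}\lambda_m)}>0 .$$

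The second holds because $p^m-p^{m+1}$ is a multiple of $w$, which is orthogonal to $d-c^{m+2}$.

We have $c^{m+1}\ne c^m$. Otherwise Theorem 1 would give $c^{m+1}=c^*$, and so $\delta_m=0$. By hypothesis, $\|c^{m+1}\|\ge\|c^m\|$. The strict convexity of $\|\cdot\|^2$ on the line through $c^m$ and $c^{m+1}$ then gives $\|d\|>\|c^{m+1}\|=\tau/\lambda_m$. Lemma 2 yields $\lambda_m>\lambda_{m+1}$. $\square$

#### 2.6.3 Proof of Theorem 3, point (1)

*The sign of $\delta_m$.* Apply Lemma 2 with $\lambda=\lambda^*$, $p=p^*$ and

$$d=\frac{c^m+\sigma_m\lambda^*c^*}{1+\sigma_m\lambda^*}\in G .$$

It shows that $\delta_m$ has the sign of $\|d\|-\|c^*\|$, and that

$$\delta_m=0\ \Longrightarrow\ p^m=p^*.\tag{13}$$

If $c^m\ne c^*$ and $\|c^m\|\le\|c^*\|$, then $\|d\|<\|c^*\|$. Hence $\delta_m<0$, that is $\|c^{m+1}\|<\|c^*\|$, and by induction $\delta_n<0$ for all $n\ge m$. If $c^m=c^*$, then $\delta_n=0$ for all $n\ge m$, by Theorem 1.

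So, after a first nonpositive term, the $\delta_n$ are either all negative or all zero. The indices with $\delta_m>0$ thus form an interval, and so do those with $\delta_m<0$. If neither interval is infinite, then point (1) holds with $w=0$, by (13).

*The direction of $p^m-p^*$.* Consider the polyhedral cones

$$C_m=K(c^m)+\mathbb Rp^*,\qquad m\ge m_0,$$

which take at most $2^k$ values. Checking on the generators with (12), we find

$$\langle y,e^m\rangle=0\quad\text{and}\quad\langle y,e^n\rangle\le0\qquad\text{for all }y\in C_m,\ n\ge m_0.\tag{14}$$

For $s\in\{-1,1\}$, let $\pi^s_m$ be the projection of $sc^*$ onto $C_m$, and let $\Delta^s_m=\|sc^*-\pi^s_m\|$.

Suppose that $\delta_m$ is nonzero with sign $s$, and set

$$w^m=\frac{p^m-p^*}{|\delta_m|}\in C_{m+1}.$$

By (2) and (4),

$$(1+\sigma_m\lambda_m)e^{m+1}-e^m=\sigma_m|\delta_m|\,(sc^*-w^m).$$

We take the inner product with $w^m-\pi^s_m$. By (14), the left-hand side gives

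$$-\langle w^m,e^m\rangle-(1+\sigma_m\lambda_m)\langle\pi^s_m,e^{m+1}\rangle\ge0 .$$

Thus $\langle sc^*-w^m,\,w^m-\pi^s_m\rangle\ge0$, and

$$(\Delta^s_m)^2\ \ge\ \|sc^*-w^m\|^2+\|w^m-\pi^s_m\|^2\ \ge\ \|sc^*-w^m\|^2\ \ge\ (\Delta^s_{m+1})^2.\tag{15}$$

Call $m$ *regular* if $\Delta^s_m=\Delta^s_{m+1}$. On the interval of indices of sign $s$, the sequence $\Delta_m^s$ is nonincreasing and takes at most $2^k$ values. At most $2^k-1$ indices of this interval are therefore not regular.

If $m$ is regular, then equality holds throughout (15), so $w^m=\pi^s_m=\pi^s_{m+1}$. It follows that $w^m$ is constant along any run of consecutive regular indices of the same sign. With $w=sw^m$, every index $m$ of such a run satisfies

$$p^m=p^*+\delta_mw,\qquad \langle w,e^m\rangle=\langle w,e^{m+1}\rangle=0,\tag{16}$$

where the orthogonality comes from (14).

*Conclusion.* If one of the two intervals is infinite, it ends with an infinite run of regular indices. Along this run, (16) holds and Lemma 3 applies. Either $\lambda_m>\lambda_{m-1}$ throughout the run, or $(\lambda_m)$ is strictly decreasing from some index on. This proves point (1).

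#### 2.6.4 Proof of Theorem 3, point (2)

We first observe that

$$\text{if (16) holds at } m,\ m+1,\ m+2 \text{ with the same } w,\text{ then } m \text{ or } m+1 \text{ is exact.}\tag{17}$$

Indeed, if $m$ is not exact, then $w\ne0$ and $\delta_m=\delta_{m+1}\ne0$. Lemma 3, applied at $m+1$, gives $\lambda_{m+2}<\lambda_{m+1}$. Hence $p^{m+1}\neq p^{m+2}$, and $m+1$ is exact.

Consider now the $6\cdot2^k$ consecutive indices starting at $m_0$. If one of them has $\delta_m=0$, then $m-1$ is exact by (13). Otherwise, split them into $2^{k+1}$ consecutive triples. At most $2(2^k-1)$ triples contain an index which is not regular, and at most one contains both signs. Some triple therefore consists of regular indices of the same sign, and (17) applies to it.

#### 2.6.5 Proof of Theorem 3, point (3)

For $\lambda>0$, let $c_\lambda$ be the projection of $b/\lambda$ onto $F$, and let $p_\lambda=b-\lambda c_\lambda\in K(c_\lambda)$. By (2), $c_{\lambda^*}=c^*$ and $p_{\lambda^*}=p^*$.

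It is classical that $\lambda\mapsto p_\lambda$ is piecewise affine with finitely many pieces [14, 9]. To see it, fix $J\subset\{1,\dots,P\}$ and consider the pairs $(\lambda,p)$ such that $\lambda>0$, $p\in\operatorname{cone}\{A^i:i\in J\}$, and $A^\top(b-p)\le\lambda\mathbf 1$ with equality on $J$. They form a convex subset of the graph, and these finitely many subsets cover the graph.

On each piece, $\langle p_\lambda,z\rangle$ is affine in $\lambda$ for every vertex $z$ of $F$. Hence there is a finite set $\Lambda$, depending only on $A$ and $b$, outside of which $p_\lambda$ is locally affine and the face $\operatorname{argmax}_F\langle p_\lambda,\cdot\rangle$ is locally constant.

We exclude the values $\tau=\lambda\|c_\lambda\|$ with $\lambda\in\Lambda$. For every other $\tau$, we have $\lambda^*\notin\Lambda$. There are then a vector $w$ and an open interval $U\ni\lambda^*$ such that

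$$p_\lambda=p^*+(\lambda^*-\lambda)w\quad\text{and}\quad\operatorname{argmax}_F\langle p_\lambda,\cdot\rangle=G\qquad\text{for all }\lambda\in U .$$

In particular, $c_\lambda\in G$ for $\lambda\in U$, and $\langle w,\cdot\rangle$ is constant on $G$. We reduce $\varepsilon$ so that $\tau/\|d\|\in U$ whenever $\|d-c^*\|<\varepsilon$.

For $m\ge m_0$ we have $\lambda_m\in U$, and the point

$$d=\frac{c^m+\sigma_m\lambda_mc_{\lambda_m}}{1+\sigma_m\lambda_m}$$

belongs to $G$. Thus $p_{\lambda_m}\in K(d)$, and Lemma 2 with $\lambda=\lambda_m$ gives $p^m=p_{\lambda_m}$. So (16) holds for all $m\ge m_0$, and (17) shows that $m_0$ or $m_0+1$ is exact.

Finally, $x^m\in X(p_{\lambda_m})$, so (1) gives $\operatorname{supp}x^m\subset I(c_{\lambda_m})$. Since $b-Ax^m=\lambda_mc_{\lambda_m}$, we obtain $A^\top(b-Ax^m)\le\lambda_m\mathbf 1$, with equality on $\operatorname{supp}x^m$. These are the optimality conditions of the penalized problem. $\square$

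### 2.7 Exact computation of the solution

Table 2 extracts the solution from two consecutive iterates. When $p^m$ and $p^{m+1}$ are stored, it costs $O(N+P)$ operations and one multiplication by $A^\top$. Its last step is the normalization used in [12] to initialize $c^0$.

> Let $x(t)=x^{m+1}+t(x^{m+1}-x^m)$.
>
> 1. If $p^m=p^{m+1}$, set $\hat x=x^{m+1}$.
> 2. Otherwise, solve the quadratic equation $\|Ax(t)-b\|^2=\tau^2$, and set $\hat x=x(t)$ for a real root with the smallest $\langle\mathbf 1,x(t)\rangle$.
> 3. Set $\hat c=(b-A\hat x)/h(b-A\hat x)$.

Table 2: The extrapolation. It returns nothing if there is no real root or if $A\hat x=b$.

**Corollary 1** *Under the hypotheses of Theorem 3, let $m\ge m_0-1$ be exact, as is the case for all large $m$. Then $A\hat x=p^*$ and $\hat c=c^*$, and one iteration of the PPPA started at $\hat c$ returns a solution of (D). If the atoms $(A^i)_{i\in I(c^*)}$ are linearly independent, then $\hat x$ itself solves (D).*

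*Proof.* If $p^m=p^{m+1}$, exactness means that $A\hat x=p^*$. Otherwise, one root of the quadratic equation gives $Ax(t)=p^*$. By (12), $x(t)$ is supported in $I(c^*)$, so $\langle\mathbf 1,x(t)\rangle=\langle c^*,Ax(t)\rangle$ for all $t$. On the sphere $\|p-b\|=\tau$, the unique minimizer of $\langle c^*,p\rangle$ is $b-\tau u^*=p^*$. Table 2 therefore selects this root.

It follows that $b-A\hat x=\lambda^*c^*$, and $\hat c=c^*$ because $h(c^*)=1$. By Theorem 1, every maximizer in an iteration started at $c^*$ belongs to $\mathcal S$. If the active atoms are independent, only one vector supported in $I(c^*)$ has image $p^*$, so $\mathcal S=\{\hat x\}$. $\square$

Success can be tested without knowing $m_0$. By point (1) of Theorem 1, $\hat c=c^*$ if and only if one iteration leaves $\hat c$ unchanged.

## 3 Examples and variants

### 3.1 Normalized dictionaries

Assume $\|A^i\|=1$ for all $i$. Let $r=\min_{\|u\|=1}h(u)$ be the radius of the largest ball centered at $0$ contained in the convex hull of the atoms. Since $\max_{d\in F}\|d\|=1/r$, we have

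$$\kappa=r^3 .$$

Adding unit atoms therefore never degrades the worst case (11), however correlated they are.

Suppose that the dictionary contains a tight frame of unit vectors together with their opposites, for instance a symmetrized union of orthonormal bases. For a unit vector $u$, the mean of $\langle A^i,u\rangle^2$ over the frame is $1/N$. Hence $\kappa\ge N^{-3/2}$, with equality for a single symmetrized basis. For such dictionaries and $\|b\|\ge2\tau$, any $\alpha_m\le\tau N^{-3/2}/2$ at least halves $\|c^m-c^*\|$.

### 3.2 Infinite dictionaries

Replace the columns of $A$ by a compact set of atoms whose convex hull contains $0$ in its interior. The constant $\kappa$ is still positive, and the normal cones of $F$ are still generated by the active atoms. Sections 2.3.1 to 2.3.3 do not otherwise use the finiteness of the dictionary.

Points (1) and (2) of Theorem 1 therefore hold for the sequences $c^m$ and $p^m$ defined by (3), with the condition $x^m\ne0$ read as $p^m\neq0$. This covers nuclear norm and group norm minimization under a least squares constraint with a surjective operator, without strict complementarity. Our proof of Theorem 3 does require a finite dictionary.

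### 3.3 Inexact resolution of Step 1

Assume only that $x^m\ge0$ and $f_m(x^m)\ge\max_{\mathbb R^P_+} f_m-\epsilon_m$, and let $\bar c$ be the exact proximal point of $c^m$. As in [17, Proposition 6], the strong convexity of $L_m(\cdot,x^m)$ gives

$$\alpha_m\|\bar c-c^{m+1}\|^2\le L_m(\bar c,x^m)-f_m(x^m)\le\epsilon_m .$$

Since Theorem 1 holds from any starting point, we obtain, for every $m\ge0$,

$$\|c^{m+1}-c^*\|\le q_m\|c^m-c^*\|+\sqrt{\epsilon_m/\alpha_m}.$$

## 4 Perspectives

Several questions are not settled here.

- Our bounds count the iterations in $m$. A small $\alpha_m$ improves $q_m$ but increases the Lipschitz constant of $\nabla f_m$. The best compromise in terms of matrix-vector multiplications remains to be found.
- The alignment in Theorem 3 is proved for exact inner solutions. The sensitivity of Table 2 to inner errors should be studied before it is used in practice.
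- We do not know whether the term $6\cdot2^k$ can be replaced by a polynomial in $k$. By point (3) of Theorem 3, it matters for only finitely many values of $\tau$, given $A$ and $b$.
- For a fixed norm $\|b\|\in(\tau,2\tau)$, Theorem 1 applies, but we have not determined the exact worst case for each dictionary.
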